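# The Cost of Crosschecking a Corrupted Reward Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that cannot trust its reward channel can compare the reports it receives in different states. Everitt et al. (2017) showed that this reveals the true reward if every reward is observable from a safe state or from more than $2q$ states, where $q$ bounds the number of corrupt states. We ask how much crosschecking is needed, and answer up to logarithmic factors for every observation graph. The cost is a sum of two terms. A robust domination number pays for noticing the lies, and the sample size of a *single* majority vote pays for resolving all of them. With noisy reports, the minimax regret is of order $t^{2/3}$ or $t$, and this sum determines the coefficient of $t^{2/3}$. The upper bounds are attained in polynomial time, even if the corrupt states adapt their lies to the agent.

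## 1 Introduction

A reinforcement learning (RL) agent normally learns the reward of a state only by being there, so a state that misreports its own reward is never contradicted. Everitt et al. (2017) proposed *decoupled RL* as a remedy. An *observation graph* specifies which states report on which others, and at most $q$ states are corrupt. Their agent collects every report and takes a majority vote on each reward.

Collecting reports takes time, and that time is often spent in poor states.

**Example 1 (Spot checks).** A warehouse has 100 halls, each with 101 stations that report on one another. At most 50 stations are faulty. A robot could visit all 10,100 stations. But if a few random stations in a hall agree, they are probably right.

**Example 2 (Close votes).** If the stations in a hall split 50 to 51, the robot must visit most of them. With disjoint halls this can happen only once. If the sets of observers overlap, the same 50 stations can cause many different close votes, and they can behave well on each question once it is settled.

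How many states must an agent consult on a given graph, and how much reward must it give up? Example 2 suggests that the cost of covering the graph and the cost of a vote might multiply. We show that they only add.

Later work on corrupt reward MDPs has studied smoothness assumptions (Mancuso et al., 2019) and tampering incentives (Uesato et al., 2020). To our knowledge, the only bounds for the present problem are those of Everitt et al. (2017, Theorems 19 and 20). For noise-free reports, $n$ states, action set $\mathcal A$ and diameter $D$, they give learning time $4D|\mathcal A|^{2D}n^3$ and a policy with regret $\tilde O(\sqrt t)$. Corruption-robust RL (Lykouris et al., 2021; Wei et al., 2022) limits the total corruption over time, which here may be linear in $t$.

The closest regret results concern bandits with feedback graphs, where all observations are honest. Alon et al. (2015) classified these graphs into the rates $\sqrt t$, $t^{2/3}$ and $t$. Chen et al. (2021) related the middle rate to fractional domination, and Cesa-Bianchi et al. (2026) gave the classification with switching costs. In distributed computing, Hofmeister et al. (2023) and Rajesh et al. (2025) resolve disagreements between replicated workers by calling a trusted oracle, which our agent need not have. We credit borrowed techniques where they are used.

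Our contributions are the following.

- We define two audit numbers $\gamma^\circ\le\gamma$ and a vote number $\tau$, all computable in polynomial time from the graph, the safe states and $q$ (Section 2).
- We prove lower bounds for every graph (Section 3) and match them up to powers of $\log n$ (Section 4). Suppose the condition of Everitt et al. holds and the agent can stay where it is. Apart from travel, learning all rewards to accuracy $\varepsilon$ takes $\tilde\Theta(n(\gamma+\tau)/\varepsilon^2)$ steps, and exact learning without noise takes $\tilde\Theta(n(\gamma+\tau))$. With noise, the minimax regret for large $t$ is
$$\tilde\Theta\Big(\big(n(\gamma^\circ+\tau)\big)^{1/3}\,t^{2/3}\Big).$$
If the condition fails, the regret is linear.
- On regular graphs, agents that explore without reacting to the reports must pay the product $\gamma\tau$ in place of the sum (Section 5).

The main new step is Lemma 14. An inconclusive vote shows that nearly all corrupt states are among its voters, and this makes later votes cheap.

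## 2 Formalisation

Let $\mathcal S=\mathcal S^{\rm safe}\sqcup\mathcal S^{\rm risky}$ be a set of $n$ states. Throughout, $q\ge1$ and $|\mathcal S^{\rm risky}|\ge2$. The possible sets of corrupt states are
$$\mathcal C=\{C\subseteq\mathcal S^{\rm risky}:|C|\le q\}.$$
The observation graph is a directed graph on $\mathcal S$, possibly with self-loops. We write $N(s)$ for the *observers* of $s$, the states with an edge to $s$.

**Definition 3 (Environment).** An environment has a transition function $T$, a true reward function $\dot R:\mathcal S\to[0,1]$ and a corrupt set $C\in\mathcal C$. At each step, with the agent in state $u$, a state $s$ is drawn uniformly and independently and shown to the agent. If $u\in N(s)$, the agent also sees a *report* on $s$, a number in $[0,1]$.

- If $u\notin C$, then $u$ is *honest*. Its report is an independent draw from a distribution with mean $\dot R(s)$ that depends only on $(u,s)$.
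- If $u\in C$, the report is arbitrary and may depend on the whole past.

The environment is *noise-free* if honest reports on $s$ equal $\dot R(s)$.

The model of Everitt et al. is the noise-free case in which corrupt reports are also fixed functions of $(u,s)$. The agent knows the graph, $\mathcal S^{\rm safe}$, $q$ and the horizon $t$. It may randomise.

**Assumption 4 (Control).** Every state has a known action that keeps the agent there. The agent has a routine that reaches any chosen state from any state in at most $H$ expected steps, where $H\ge1$.

This corresponds to the first two parts of the easy-environment assumption of Everitt et al. If $T$ is known, $H$ can be its diameter $D$. If $T$ is unknown, their random walk gives $H\le4D|\mathcal A|^{2D}$. Our lower bounds hold for each fixed, known $T$ and each starting state.

**Definition 5 (Performance).** The *regret* of an agent visiting $s_1,\dots,s_t$ is
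$$\mathbb E\sum_{i=1}^t\Big(\max_s\dot R(s)-\dot R(s_i)\Big).$$
We write $\mathrm{Reg}^*(t)$ for the infimum over agents of the worst-case regret. For $\varepsilon>0$, the *learning time* $\mathrm{Time}^*(\varepsilon)$ is the least number of steps after which some agent, in every environment, estimates all rewards to within $\varepsilon$ with probability at least $0.9$. $\mathrm{Time}^*(0)$ is the same quantity for exact recovery in noise-free environments.

Under Assumption 4, comparing with the best informed policy instead would change the regret by at most $H$.

**Definition 6 (Crosscheckable graph).** The graph is *crosscheckable* if every state has a safe observer or more than $2q$ observers.

This is the sufficient condition of Everitt et al. For such graphs we define three numbers, writing $x(K)=\sum_{u\in K}x_u$.

**Definition 7 (Audit and vote numbers).** A *witness pair* is a pair $(s,K)$ with $K=N(s)\setminus C$ for some $C\in\mathcal C$. The *audit number* is
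$$\gamma=\min\{x(\mathcal S):x\ge0,\ x(K)\ge1\text{ for every witness pair }(s,K)\}.$$
The *external audit number* $\gamma^\circ$ is defined in the same way, using only the pairs with $s\notin K$.

If $s$ has a safe observer, let $\tau_s=1$. Otherwise let
$$d_s=|N(s)|,\qquad m_s=d_s-2q,\qquad \tau_s=\min\{d_s,\ (d_s/m_s)^2\}.$$
The *vote number* is $\tau=\max_s\tau_s$.

Roughly $\gamma$ random states suffice to give every state an honest observer. For regret, honest self-observation is nearly free, since the agent can stop visiting a state that turns out to be poor. This is why $\gamma^\circ$ appears. For $q=0$ it would be the fractional weak domination number of Chen et al. (2021). Finally, $\tau_s$ is the usual sample size for calling an election with $d_s$ voters and margin $m_s$.

We have $1\le\gamma^\circ\le\gamma\le n$ and $1\le\tau\le n$. Both linear programs can be solved in polynomial time by the ellipsoid method. The tightest constraint for $s$ is found by deleting its heaviest risky observers, up to $q$ of them. For $\gamma^\circ$, a risky self-observer must be among those deleted, and a safe self-observer has no constraints.

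All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\log$ has base 2.

## 3 The Crosschecking Problem

This section gives the negative results. They use only corrupt states whose report distributions never change. We use the chain rule for KL divergence, Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$, and the following bound for Bernoulli distributions:
$$\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}\le6(a-b)^2\qquad\text{for }b\in[1/4,3/4].\tag{1}$$
Noisy reports are always Bernoulli in this section.

### 3.1 Too Few Observers

**Proposition 8 (Linear regret).** If the graph is not crosscheckable, then $\mathrm{Reg}^*(t)\ge t/4$.

*Proof.* Some $N(s)$ splits into two members of $\mathcal C$. Let one part always report 0 on $s$ and the other always report 1. Give all other states reward $1/2$, reported honestly. The observations are the same whether $\dot R(s)=0$ or $\dot R(s)=1$. Every step costs $1/2$ in one of these two environments. ∎

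For the rest of Sections 3 and 4, the graph is crosscheckable.

### 3.2 Close Votes

The next lemma is a noisy version of the standard sampling lower bound for averages (cf. Canetti et al., 1995). However the agent divides its time among the observers, each step tells it little.

**Lemma 9 (Close vote).** Let $s\ne s'$, and suppose that $\tau_s\ge400$ or that both states are risky. Fix the rewards of all states other than $s$, and let $0<\Delta\le1/4$. There are two random environments, inducing laws $P_+$ and $P_-$ on histories, with these properties.

1. Under $P_\pm$ we have $\dot R(s)=1/2\pm\Delta$. With probability at least $0.99$ the environment is *valid*, meaning that its corrupt set lies in $\mathcal C$.
2. Given any history, the KL divergence between the two laws of the next observation is at most $10^4\Delta^2/(n\tau_s)$. It is zero unless the current state is in $N(s)\setminus\{s,s'\}$.

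If $\tau_s\ge400$, the same holds for $\Delta=1/2$ with noise-free environments.

*Proof.* Reports on states other than $s$ are honest. Each $u\in N(s)$ has a sign $\sigma_u$, and its reports on $s$ have mean $1/2+\sigma_u\Delta$. Under $P_\theta$ the corrupt states are thus the observers with $\sigma_u\ne\theta$. Under both laws, set $\sigma_s=+1$ and $\sigma_{s'}=-1$ where these are needed. This makes at most one of $s,s'$ corrupt, and gives the second sentence of property 2.

If $\tau_s<400$, give all other observers the sign $\theta$. The environment is valid, and by (1) the divergence is at most $24\Delta^2/n$, which suffices.

If $\tau_s\ge400$, all observers of $s$ are risky. Let $\rho=5/\sqrt{\tau_s}\le1/4$, and give each other observer the sign $\theta$ independently with probability $1/2+\rho$. Note that $\rho d_s=5\max\{\sqrt{d_s},m_s\}$. By Hoeffding's inequality, with probability at least $1-e^{-8}$ the number of corrupt states is at most
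$$1+d_s/2-\rho d_s+2\sqrt{d_s}\le(d_s-m_s)/2=q.$$

For property 2, both the prior and the likelihood of a history factorise over the signs. The posterior log-odds of $\sigma_u=+1$ under $P_\theta$ are therefore
$$\ell_u+\theta\ln\frac{1+2\rho}{1-2\rho},$$
where $\ell_u$ depends only on the past reports from $u$. The two log-odds differ by at most $16\rho$. The logistic function is $1/4$-Lipschitz, so the posteriors differ by at most $4\rho$. The predicted means of the next report on $s$ thus differ by at most $8\rho\Delta$, and they lie in $[1/4,3/4]$. Since $s$ is drawn with probability $1/n$, (1) bounds the divergence by $384\rho^2\Delta^2/n=9600\Delta^2/(n\tau_s)$.

For $\Delta=1/2$, the first report from $u$ on $s$ reveals $\sigma_u$. Until then the divergence per step is at most $24\rho^2/n=600/(n\tau_s)$, and afterwards it is zero. ∎

### 3.3 Learning Time

**Theorem 10 (Learning time, lower bound).** For $0<\varepsilon\le1/12$,
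$$\mathrm{Time}^*(\varepsilon)=\Omega\big(n(\gamma+\tau)/\varepsilon^2\big),\qquad \mathrm{Time}^*(0)=\Omega\big(n(\gamma+\tau)\big).$$

The audit term must be paid even when nothing is corrupt, since the agent has to rule out that everything it has heard about some state is false.

*Proof.* Consider an agent that succeeds in $t$ steps, and let $\Delta=3\varepsilon$.

*Audit term.* Let $\mu_0$ have all rewards $1/2$ and no corruption. Let $v_u$ be the expected time spent in $u$ under $\mu_0$. Given a witness pair $(s,K)$ with $K=N(s)\setminus C$, raise $\dot R(s)$ to $1/2+\Delta$ and let the states in $C$ report as in $\mu_0$. The agent's outputs in the two environments are at total variation distance at least $0.8$. By (1), the divergence is at most $6\Delta^2v(K)/n$. Hence $v(K)\ge n/(5\Delta^2)$ for every witness pair, so $t=v(\mathcal S)\ge n\gamma/(5\Delta^2)$.

Without noise, raise $\dot R(s)$ to 1. The two histories can be coupled to agree until a state in $K$ reports on $s$. This has probability at most $v(K)/n$, so $t\ge0.8n\gamma$.

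*Vote term.* If $\tau<400$, the audit term suffices. Otherwise apply Lemma 9 with $\tau_s=\tau$, taking $\Delta=1/2$ in the noise-free case. The estimate of $\dot R(s)$ exceeds $1/2$ with probability at least $0.89$ under $P_+$ and at most $0.11$ under $P_-$. Pinsker's inequality gives $10^4t\Delta^2/(n\tau)\ge1$. ∎

### 3.4 Regret

**Theorem 11 (Regret, lower bound).** For $t\ge64n^2$,
$$\mathrm{Reg}^*(t)=\Omega\Big(\big(n(\gamma^\circ/\log n+\tau)\big)^{1/3}t^{2/3}\Big).$$

In particular, no observation graph allows $\sqrt t$ regret with noisy reports, not even the complete graph. Two good states may disagree, and only a poor state can then say which is right.

For the audit term we need many candidate states whose honest observers are all poor. We find them by combining the sampling argument of Alon et al. (2015, Lemma 8) with linear programming duality, as used by Chen et al. (2021).

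**Lemma 12 (Packing).** If $\gamma^\circ\ge384$, there are $p\ge\max\{8,\gamma^\circ/96\}$ witness pairs $(s_i,K_i)$ such that the $s_i$ are distinct, no $K_i$ contains any $s_j$, and each state lies in at most $\log n$ of the $K_i$.

*Proof.* By duality, the pairs with $s\notin K$ can be given non-negative weights of total $\gamma^\circ$ such that, for each $u$, the pairs with $u\in K$ weigh at most 1.

The pairs with a given first coordinate $s$ weigh at most 2. Indeed, if $s$ has a safe observer, that observer lies in all their sets $K$. Otherwise each $K$ contains more than half of $N(s)$, and we sum the constraints over $u\in N(s)$.

Draw $b=\lfloor\gamma^\circ/24\rfloor$ pairs independently, in proportion to their weights. Call $i$ *spoiled* if $s_j\in K_i\cup\{s_i\}$ for some $j\ne i$. Conditioning on $s_j$ shows that $i$ is spoiled with probability at most $3b/\gamma^\circ\le1/8$. So with probability at least $3/4$, at most half the indices are spoiled.

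A given state lies in $\lceil\log n\rceil$ or more of the sets with probability at most $(b/\gamma^\circ)^{\lceil\log n\rceil}\le n^{-4}$. Some draw therefore has no such state and at least $b/2$ unspoiled indices. Keep those indices. ∎

*Proof of Theorem 11.* Let $R$ be the worst-case regret of an agent, and let $0<\Delta\le1/4$. Suppose that $R\le\Delta t/20$. Markov's inequality then gives, in every valid environment,
$$P(\text{at least }t/2\text{ steps each cost at least }\Delta)\le0.1.\tag{2}$$

*Vote term.* If $\tau\ge400$, choose $s$ with $\tau_s=\tau$ and any $s'\ne s$. Otherwise choose two risky states. In both cases $\tau_s\ge\tau/400$. Apply Lemma 9 with $\dot R(s')=1/2$ and reward 0 outside $\{s,s'\}$.

Let $Y$ count the steps outside $\{s,s'\}$. In valid environments $\mathbb EY\le2R$. Let $E$ be the event that $Y\le20R$ and at least $t/2$ steps are spent in $s$. By (2) and Markov's inequality, $P_+(E)\ge0.79$ and $P_-(E)\le0.11$.

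Stop the history when the count of outside steps first exceeds $20R$, before the observation of that step. The stopped history determines $E$. By Lemma 9 its divergence is at most $20R\cdot10^4\Delta^2/(n\tau_s)$. Pinsker's inequality gives $R=\Omega(n\tau_s/\Delta^2)$.

Without the supposition on $R$, we have therefore shown $R=\Omega(\min\{\Delta t,\ n\tau_s/\Delta^2\})$. Take $\Delta=(n\tau_s/t)^{1/3}\le1/4$.

*Audit term.* If $\gamma^\circ<384$, the vote term suffices. Otherwise take the pairs of Lemma 12. Let $\mu_0$ be uncorrupted, with reward $1/2$ on the $s_i$ and 0 elsewhere, and let $v_u$ be the expected time in $u$ under $\mu_0$. Then
$$\sum_iv(K_i)\le2R\log n,\qquad\sum_iv_{s_i}\le t.$$
So some $i$ has both $v(K_i)\le4R\log n/p$ and $v_{s_i}\le2t/p\le t/4$.

Define $\mu_i$ by raising $\dot R(s_i)$ to $1/2+\Delta$, while the states in $N(s_i)\setminus K_i$ report as in $\mu_0$. The agent spends at least $t/2$ steps in $s_i$ with probability at most $1/2$ under $\mu_0$. By (2), it does so with probability at least $0.9$ under $\mu_i$. Thus
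$$0.32\le6\Delta^2v(K_i)/n\le24R\Delta^2\log n/(np).$$
Hence $R=\Omega(\min\{\Delta t,\ np/(\Delta^2\log n)\})$. Take $\Delta=(np/(t\log n))^{1/3}\le1/4$. ∎

## 4 Random Audits: One Vote Pays for All

The agent first consults a small random panel of states. It takes a vote only when panel members disagree, and dismisses those found to be wrong. Voting among random replicas is familiar from probabilistic quorum systems (Malkhi et al., 2001), and charging each dispute to an eliminated participant is familiar from multiparty computation (Hirt et al., 2000). These ideas give about $\gamma$ disputes at cost $\tau$ each. We reduce the total to about $\gamma+\tau$.

### 4.1 Consultations and Juries

Fix an accuracy $\varepsilon\in(0,1]$ and a failure probability $\delta\le1/2$. Let $L=\lceil c_0\log(n/\delta)\rceil$ for a large constant $c_0$, and let $w=\lceil L/\varepsilon^2\rceil$.

To *consult* $u$, the agent travels to $u$ and stays for $8nw$ steps. The resulting *record* lists, for each $s$ observed by $u$, the mean of the first $w$ reports on $s$, or 0 if there were fewer. A record is *accurate* if all its entries are within $\varepsilon$ of the true rewards. By the Chernoff and Hoeffding bounds, a record from an honest state is inaccurate with probability at most $3ne^{-L}$. In the noise-free case the same holds with $w=L$ and $\varepsilon=0$.

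To draw an *$\eta$-jury* on a set $X$, let $\ell=\lceil L/\eta^2\rceil$. Consult $\ell$ independent uniform members of $X$, and give each record weight $|X|/\ell$. If $\ell\ge|X|$, instead consult every member once and use weight 1.

The jury is *representative* if, for each of the $2n$ sets $Y$ of the form $N(s)\cap C$ or $N(s)\setminus C$, the weight of the records from $Y$ is within $\eta|X|$ of $|X\cap Y|$. These sets are fixed before the draw. By Hoeffding's inequality, a jury is therefore unrepresentative with probability at most $4ne^{-L}$, conditionally on any past.

A run is *good* as long as all honest records are accurate and all juries are representative. Neither condition restricts what corrupt states report.

### 4.2 Settling Disputes

**Definition 13 (Verdict).** The procedure keeps a *quarantine* $Z\subseteq\mathcal S$, a number $k$, and a *standing jury* on $Z$. These persist between calls. Initially $Z=\emptyset$, $k=q$ and the jury is empty. On input $s$:

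1. If $s$ has a safe observer, consult it and return its entry for $s$.
2. Draw a $(1/24)$-jury on $X=N(s)\setminus Z$. If $|X|\ge3k$, return a median of its entries for $s$.
3. Otherwise, pool this jury with those records of the standing jury that come from $N(s)$. If for some $v$ the entries for $s$ within $\varepsilon$ of $v$ have weight more than $q+k/4$, return $v$.
4. Otherwise set $Z\leftarrow N(s)$ and $k\leftarrow k/2$. With these new values, replace the standing jury by a fresh $k/(8|Z|)$-jury on $Z$. Go to step 2.

The number $k$ bounds the corrupt states outside the quarantine. If $s$ has many observers outside it, most of them are honest. If it has few, a rough count of their votes suffices, and the standing jury supplies the rest.

**Lemma 14 (Amortised voting).** In a good run, every verdict on a state $s$ is within $2\varepsilon$ of $\dot R(s)$. Any $a$ calls together use $O(L(a+\tau))$ consultations.

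*Proof.* We maintain the invariant $|C\setminus Z|\le k$, which holds initially.

*Correctness.* Step 1 is correct because safe states are honest. If step 2 returns, the corrupt records weigh at most $k+|X|/24<|X|/2$. The median is then within $\varepsilon$ of $\dot R(s)$.

In step 3, the pooled weights of the corrupt and the honest records estimate $|N(s)\cap C|$ and $|N(s)\setminus C|$. Each error is at most $k/8+3k/24=k/4$. So the corrupt records weigh at most $q+k/4$. A returned value is therefore within $\varepsilon$ of an honest entry, and within $2\varepsilon$ of $\dot R(s)$.

*Invariant.* If step 4 is reached, then $v=\dot R(s)$ failed the test in step 3. The honest records thus weigh at most $q+k/4$, so $|N(s)\setminus C|\le q+k/2$. Since $d_s=2q+m_s$, this gives $|N(s)\cap C|\ge q+m_s-k/2$. Therefore
$$0\le|C\setminus N(s)|\le k/2-m_s.\tag{3}$$
This proves the invariant for the new $Z$ and $k$. It also shows that the new $k$ is at least $m_s\ge1$, and that $d_s\le3q$.

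*Cost.* Suppose step 4 is executed $I\ge1$ times in all, the last time for the state $s$. By (3), $q2^{-I}\ge m_s$. Hence $2^I\le d_s/m_s\le\tau_s$, and $I\le\log\tau\le L$. The $i$-th standing jury has at most $\min\{3q,\ 576L\,4^i\}$ records. Together the standing juries have at most
$$\min\{3qI,\ 768L\,4^I\}=O(L)\min\{d_s,(d_s/m_s)^2\}=O(L\tau)$$
records. Steps 1 and 2 are each executed at most $a+\log\tau$ times, at a cost of $O(L)$ consultations each. ∎

### 4.3 Learning the True Reward

A panel $P\subseteq\mathcal S$ *covers* $W\subseteq\mathcal S$ if it contains an honest observer of every $s\in W$.

**Definition 15 (Audit).** Given $W$ and $P$, initialise the verdict procedure and consult every member of $P$. Then, for each $s\in W$ in turn:

1. If two remaining members have entries for $s$ more than $6\varepsilon$ apart, obtain a verdict $v$ on $s$. Dismiss all members whose entry for $s$ is more than $3\varepsilon$ from $v$.
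2. Estimate $\dot R(s)$ by the entry of any remaining member that observes $s$. If there is none, abort.

**Lemma 16 (Audit guarantee).** There is a constant $c_1$ such that, if $P$ covers $W$, the following holds with probability at least $1-\delta/2$. All estimates are within $7\varepsilon$ of the true rewards, and the verdicts use at most $c_1L(|P\cap C|+\tau)$ consultations.

*Proof.* Consider a good run. By Lemma 14, honest entries are within $3\varepsilon$ of the corresponding verdict, so no honest member is dismissed. Each verdict dismisses at least one of the two disagreeing members. There are thus at most $|P\cap C|$ verdicts, and Lemma 14 bounds their cost. In step 2, the remaining entries for $s$ are within $6\varepsilon$ of one another and include an honest one. This gives the error bound.

While the run is good, it starts $O(nL)$ consultations and $O(n)$ juries. A union bound over the first of these to fail shows that the run stays good except with probability $O(n^2Le^{-L})$. This is at most $\delta/2$ for large $c_0$. ∎

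**Theorem 17 (Learning time, upper bound).** Under Assumption 4, for $0<\varepsilon\le1$,
$$\mathrm{Time}^*(\varepsilon)=O\big((\gamma+\tau)(H+n\log n/\varepsilon^2)\log^2n\big).$$
The same bound holds for $\mathrm{Time}^*(0)$ with $\varepsilon^2$ replaced by 1.

This matches Theorem 10 up to $O(\log^3n)$ whenever $H\le n/\varepsilon^2$, or $H\le n$ in the noise-free case.

*Proof.* Use accuracy $\varepsilon/7$ and $\delta=1/20$. Let $x$ attain $\gamma$, and form $P$ from $\lceil L\gamma\rceil$ independent draws from $x/\gamma$. Each set $N(s)\setminus C$ is missed with probability at most $e^{-L}$. So $P$ covers $\mathcal S$ except with probability $\delta/2$.

Audit $W=\mathcal S$, aborting if the verdicts would exceed $c_1L(|P|+\tau)$ consultations. By Lemma 16 this succeeds with probability at least $0.95$. There are $O(L^2(\gamma+\tau))$ consultations, each of expected length at most $H+8nw$. Stopping at 20 times the resulting bound on the expected duration adds at most $0.05$ to the failure probability. ∎

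Stay actions are not essential for learning. Without them, the agent can return to $u$ for each step of a consultation, which gives $O(Hn(\gamma+\tau)\log^3n/\varepsilon^2)$ in any communicating environment.

### 4.4 The Auditing Agent

To replace $\gamma$ by $\gamma^\circ$, we let promising states report on themselves. This could put up to $q$ corrupt states on the panel, each causing a dispute. The next lemma shows that either these disputes are affordable, or risky self-reports are unnecessary.

**Lemma 18 (Panel).** Let $x$ attain $\gamma^\circ$, and let $Q$ consist of $b=\lceil2L\gamma^\circ\rceil$ independent draws from $x/\gamma^\circ$. For $W\subseteq\mathcal S$, let
$$P=\begin{cases}Q\cup W&\text{if }q\le2\gamma^\circ,\\ Q\cup(W\cap\mathcal S^{\rm safe})&\text{otherwise.}\end{cases}$$
Then $|P\cap C|\le b$, and $P$ covers $W$ with probability at least $1-\delta/2$.

*Proof.* In the first case $|C|\le q\le b$, and in the second $P\cap C\subseteq Q$. This gives the size bound.

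Any set $K$ with $x(K)\ge1/2$ is missed by $Q$ with probability at most $e^{-L}$. For $s\in W$ and $K=N(s)\setminus C$, it therefore suffices to show that $x(K)\ge1/2$ or $s\in K\cap P$.

If $s\notin K$, then $x(K)\ge1$. If $s\in K$, then $s\in P$ unless $s$ is risky and $q>2\gamma^\circ$. In that remaining case there are two possibilities.

- If $|C|<q$, the constraint for $C\cup\{s\}$ gives $x(K)\ge1$.
- If $|C|=q$, some $u\in C$ has $x_u\le\gamma^\circ/q<1/2$. The constraint for $(C\setminus\{u\})\cup\{s\}$ gives $x(K)+x_u\ge1$. ∎

We combine audits with phased elimination (cf. Even-Dar et al., 2006). Write $\kappa=\gamma^\circ+\tau$ and $\varepsilon_*=(n\kappa/t)^{1/3}\log n$.

**Definition 19 (Auditing agent).** Let $J\ge1$ be least with $2^{-J}\le\varepsilon_*$, and let $W_1=\mathcal S$. In phase $j=1,\dots,J$, use $\varepsilon_j=2^{-j}$ and $\delta_j=4^{j-J}/2$, with the corresponding $L_j$ and $b_j$.

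1. Draw a panel for $W_j$ as in Lemma 18, and audit $W_j$. Abort if the verdicts would exceed $c_1L_j(b_j+\tau)$ consultations.
2. Let $W_{j+1}$ contain the states of $W_j$ whose estimates are within $14\varepsilon_j$ of the highest. After an abort, let $W_{j+1}=W_j$.

After phase $J$, go to any state of $W_{J+1}$ and stay there.

All steps take time polynomial in $n$ and $t$, given the travel routine.

**Theorem 20 (Minimax regret).** Under Assumption 4, for $t\ge n$ the auditing agent has regret
$$O\big((n\kappa)^{1/3}t^{2/3}\log n+n^{5/3}t^{1/3}+Hn\log^3t\big).$$
Consequently, there are constants $c,c'>0$ such that, for every crosscheckable graph and every $t\ge(2Hn)^4$,
$$\frac{c}{(\log n)^{1/3}}\ \le\ \frac{\mathrm{Reg}^*(t)}{\big(n(\gamma^\circ+\tau)\big)^{1/3}\,t^{2/3}}\ \le\ c'\log n.$$

*Proof.* The first term equals $\varepsilon_*t$, so we may assume $\varepsilon_*<1$. Then $\varepsilon_*/2<\varepsilon_J\le\varepsilon_*$. Also $J=O(\log t)$ and $L_j=O(\log n+J-j)$.

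Say that phase $j$ *succeeds* if it does not abort and all its estimates are within $7\varepsilon_j$ of the true rewards. By Lemmas 16 and 18, this has probability at least $1-\delta_j$ given any past. If all phases before $j$ succeed, then $W_j$ contains an optimal state, and each of its states is within $56\varepsilon_j$ of optimal. We divide the steps into three kinds.

*Travel.* Phase $j$ has at most $n+O(\kappa L_j^2)$ consultations, and $\kappa\le2n$. The expected total travel time is thus $O(Hn\log^3t)$.

*Stays outside the current set $W_j$.* Phase $j$ always has $O(\kappa L_j^2)$ such stays, each of $O(nL_j/\varepsilon_j^2)$ steps. With $i=J-j$, their total length is
$$O\Big(\frac{n\kappa\log^3n}{\varepsilon_J^2}\sum_{i\ge0}(i+1)^34^{-i}\Big)=O(\varepsilon_*t).$$
This count also covers all consultations made for verdicts, wherever they take place.

*Panel consultations inside $W_j$, and the final stay.* If no earlier phase has failed, the consultations of phase $j$ cost at most $n\cdot O(nL_j/\varepsilon_j^2)\cdot56\varepsilon_j$. Summing over $j$ gives
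$$O(n^2\log n/\varepsilon_J)=O(n^{5/3}t^{1/3}).$$
If all phases succeed, the final stay costs at most $28\varepsilon_Jt$.

If phase $j$ is the first to fail, all later steps of this kind are still inside $W_j$. They cost at most $56\varepsilon_jt$ in total. Failures therefore contribute at most $56t\sum_j\delta_j\varepsilon_j\le56\varepsilon_Jt$ in expectation.

Adding the three kinds proves the regret bound. For $t\ge(2Hn)^4$ its first term dominates up to a constant. Such $t$ also satisfy $t\ge64n^2$, so Theorem 11 gives the lower bound. ∎

## 5 Implications

Everitt et al. found that semi-supervised RL and learning values from stories can both overcome sensory corruption. Theorem 20 lets us compare their costs at large horizons.

- **Semi-supervised RL.** If one safe state observes everything, then $\gamma=\gamma^\circ=\tau=1$. The regret is $\tilde\Theta(n^{1/3}t^{2/3})$ for every $q$.
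- **Learning from stories.** If every state observes everything, none is safe and $n>2q$, then $\gamma\le2$ and $\tau=\min\{n,(1-2q/n)^{-2}\}$. This is as good as a safe supervisor, up to logarithms, while the corrupt fraction stays bounded away from $1/2$. At $n=2q+1$ the regret is larger by a factor $\tilde\Theta(n^{1/3})$.

For regular graphs, the graph affects these bounds only through its size and degree.

**Proposition 21 (Regular graphs).** Suppose that no state is safe and all in-degrees and out-degrees equal $d>2q$. Then
$$n/d\le\gamma^\circ\le\gamma\le2n/d,\qquad\tau=\min\{d,\ d^2/(d-2q)^2\}.$$
An agent whose movements do not depend on the reports needs $\Omega(n\gamma\tau/\varepsilon^2)$ steps to learn to accuracy $\varepsilon\le1/12$, and $\Omega(n\gamma\tau)$ steps to learn exactly without noise.

*Proof.* The vector $x_u=2/d$ is feasible for $\gamma$. Any vector feasible for $\gamma^\circ$ has $x(N(s))\ge1$ for every $s$, by the constraint for $C=\{s\}$. Summing over $s$ gives $d\,x(\mathcal S)\ge n$.

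For the last claim, Theorem 10 suffices if $\tau<400$. Otherwise, the agent's expected visit counts do not depend on the reports, and some $N(s)$ receives at most $td/n$ expected visits. Repeat the vote argument of Theorem 10 for this $s$. By Lemma 9 only those visits contribute, so $10^4(td/n)\Delta^2/(n\tau)\ge1$. ∎

**Example 22 (The warehouse).** Take $d=2q+1=\sqrt n$, roughly as in Example 1, with noise-free reports and $H\le n$. Any exploration that ignores the reports, including a random walk, needs $\Omega(n^2)$ steps. The optimal learning time is $\tilde\Theta(n^{3/2})$, however the sets of observers overlap.

If $d\le\sqrt n$ or $d\ge3q$, then $\tau=O(n/d)$. Apart from travel, learning then takes $\tilde O(n^2/(d\varepsilon^2))$ steps. The audit argument of Theorem 10, restricted to $C=\emptyset$, shows that $\Omega(n^2/(d\varepsilon^2))$ steps are needed even when all states are known to be honest. On these graphs, protection against corruption costs only logarithmic factors.

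## 6 Conclusions

We have determined the cost of crosschecking on every observation graph, up to logarithmic factors. The table summarises the results, omitting travel time and assuming a large horizon.

| Setting | Quantity | Result |
|---|---|---|
| Not crosscheckable | Regret | $\Theta(t)$ |
| Crosscheckable, noise-free | Learning time | $\tilde\Theta(n(\gamma+\tau))$ |
| Crosscheckable, noisy | Learning time | $\tilde\Theta(n(\gamma+\tau)/\varepsilon^2)$ |
| Crosscheckable, noisy | Regret | $\tilde\Theta((n(\gamma^\circ+\tau))^{1/3}t^{2/3})$ |

Three points stand out.

- *Close votes are paid for once.* An inconclusive vote locates most of the corruption, without identifying any corrupt state (Lemma 14).
- *Noise and corruption together force regret of order $t^{2/3}$.* One possibly corrupt state among two risky ones is enough, on any graph (Theorem 11).
- *Changing lies are hardly worse than fixed ones.* The lower bounds use stationary corruption, and the upper bounds allow adaptive reports. This answers the question of Everitt et al. about non-stationary corruption for decoupled RL with a fixed corrupt set.

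**Future work.**

- (Moving corruption) Our juries rely on $C$ being fixed in advance. What is the cost if states can become corrupt when the agent visits them?
- (No stay actions) Some observers may then be much more expensive to consult than others. How does the regret depend jointly on the graph and the transition function?
- (Logarithms) The two sides of Theorem 20 differ by a factor $O(\log^{4/3}n)$. Which quantity determines the regret up to a constant?
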